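\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\In}{\subseteq}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\ld}{\mathrm{ld}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{Interval Formulas for Iterated Polynomial Maps:\\
Exactness between Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The precision needed to iterate a polynomial map in interval arithmetic depends on the formula by which the map is written. It is shown that every real polynomial on a compact interval has a formula, built from $+$, $-$, $\cdot$ and real constants, whose natural interval extension is exact on every subinterval without a critical point in its interior. For a self mapping, iterating this formula gives the loss of significance rate $\max(0,\lambda)/\ln(2)$ at every initial value with a finite Lyapunov exponent $\lambda$, and no formula gives less. The result is limited in three ways. Even with exact interval powers, exactness around a nondegenerate critical point $c$ is possible if and only if the polynomial has the form $\varphi(w^2)$ with polynomials $\varphi,w$ and $w(c)=0$. Rational constants may be insufficient for a map with integer coefficients. Finally, the analogous exactness statement fails in two variables.
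\end{abstract}

\section{Introduction}

Let a polynomial $f$ map a compact interval $D$ into itself. The simplest rigorous way to follow an orbit $x_{n+1}=f(x_n)$ is to take a formula for $f$ and to execute it repeatedly in multiple-precision interval arithmetic. The mantissa length needed for $N$ steps is then roughly $\sigma N$, where $\sigma$ is the \emph{loss of significance rate} introduced by Spandl \cite{sp10a,sp10b}. For the logistic map, he found that $\sigma$ depends on the formula. The formula $\mu x(1-x)$ loses about $\ld(\mu)$ bits per step for $\mu>1$, even if the orbit tends to a fixed point. Here $\ld$ is the binary logarithm. The cause is the dependency problem: the occurrences of $x$ are treated as independent. Spandl therefore passes to an algorithm which bounds $f'$ explicitly in each step, and he relates its rate to the Lyapunov exponent. Yet in the experiments of \cite{sp10b}, the formula $\frac{\mu}{4}-\mu(x-\frac12)^2$ performs as well as that algorithm for $\mu\geq1$.

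This raises the question treated here. Is that an accident of degree two, or can every polynomial map be written so that plain interval iteration loses only what the dynamics demands?

The classical results on range enclosure do not decide this. A formula is evaluated exactly if the variable occurs only once, and in general its excess length is linear in the length of the argument \cite{mo66}. Conditions for a given evaluation to be exact are discussed in \cite{ha97}. Quadratic excess is obtained by centered forms \cite{ar81,rr84}, which use a point of the argument interval and hence change with it. With the four basic operations, a higher order is impossible in general \cite{he02}, and some polynomials have no formula that is exact on all intervals \cite{kks17}. The closest positive result known to us concerns ReLU networks. They represent every monotone continuous piecewise linear function of one variable with exact interval evaluation \cite{bmmv24}, but they fail to do so for $|x|$ \cite{mbv22}. Uniform approximation within cones of monotone functions is treated in \cite{mi25}. The present question, however, asks for a polynomial identity, and a chaotic interval map is never monotone.

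The main result, Theorem \ref{thm:exact}, provides for every real polynomial and every compact interval a single formula with real constants which is exact between any two neighboring critical points. The number and the multiplicities of the critical points are arbitrary. This formula has quadratic excess without using a center. By Theorem \ref{thm:rate}, it minimizes the loss of significance rate simultaneously at all initial values with a finite Lyapunov exponent. The proof shows existence and gives no bound on the size of the formula. Section \ref{sec:limits} determines when a nondegenerate critical point itself can be enclosed exactly, and it shows that the main result extends neither to rational constants nor to two variables.

\section{Formulas, Overestimation and Dynamic Behavior}
\label{sec:example}

In this section, the problem is illustrated by two maps. The statements on rates are instances of Theorem \ref{thm:rate} below.

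Evaluating a formula $E$ on a short interval near $x$ multiplies the length by approximately $L_E(x)$. This factor is $1$ for the variable, it is $0$ for a constant, and it obeys
\begin{equation}
\label{eq:L}
L_{A\pm B}=L_A+L_B,\qquad L_{A\cdot B}=|b|L_A+|a|L_B,
\end{equation}
where $a$ and $b$ are the polynomials computed by $A$ and $B$. These are the rules of differentiation with all cancellation removed. For the logistic map on $[0,1]$, the formulas $\mu x(1-x)$, $\mu(x-x^2)$ and $\frac\mu4-\mu(x-\frac12)^2$ give the factors $\mu$, $\mu(1+2x)$ and $\mu|1-2x|$. Only the last one is the modulus of the derivative. Here and up to Section \ref{sec:limits}, powers abbreviate repeated products.

Next consider $T(x)=4x^3-3x$ on $[-1,1]$. The substitution $x=\cos\theta$ turns $T$ into $\theta\mapsto3\theta$. So, for almost every initial value, time averages are averages over $\theta$, and the Lyapunov exponent is $\ln(3)$. The expanded formula has $L_E=12x^2+3=9+6\cos2\theta$. Its rate is almost everywhere
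\[
\frac1\pi\int_0^\pi\ld(9+6\cos2\theta)\,d\theta=\ld\Bigl(\frac{9+3\sqrt5}{2}\Bigr)\approx2.97,
\]
compared with $\ld(3)\approx1.58$. No single square can be completed here. However,
\begin{equation}
\label{eq:cheb}
T(x)=\bigl((x+\tfrac12)^2-1\bigr)^2-\bigl((x-\tfrac12)^2-1\bigr)^2 .
\end{equation}
Let $X\In[-1,1]$ contain neither of the critical points $\pm\frac12$ in its interior. Then none of the four squared quantities changes sign on $X$, so both terms are evaluated exactly. The two terms, including their signs, have the derivatives $4(\frac32\pm x)(x^2-\frac14)$. Hence they move in the same direction on $X$, and their sum is exact too. Formula (\ref{eq:cheb}) therefore has the rate $\ld(3)$ almost everywhere.

Each term in (\ref{eq:cheb}) creates the critical points one after the other, and the two terms do so in different orders. The general construction follows this pattern. It is comparatively easy to carry out with smooth functions. The main difficulty is to make the pieces polynomials whose sum is exactly $f$.

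\section{The General Construction and its Complexity}

All intervals are compact, $d(X)$ is the length of $X$, and $D$ is an interval with $d(D)>0$. Polynomials have real coefficients. The norm $\|g\|_{C^\ell}$ is the maximum of $|g|,|g'|,\dots,|g^{(\ell)}|$ on $D$.

\subsection{Syntax, Semantics and Interval Length}

\begin{definition}
A \emph{formula} is a finite binary tree whose leaves are the variable $x$ or real constants and whose inner nodes are $+$, $-$ or $\cdot$. The polynomial computed by a formula $E,A,B,\dots$ is denoted by $e,a,b,\dots$. The \emph{natural interval extension} $E(X)$ is obtained by inserting $X$ for $x$ and performing each operation on sets. Thus $e(X)\In E(X)$. If equality holds, $E$ is \emph{exact on $X$}.
\end{definition}

A \emph{path} $\gamma$ leads from a leaf $x$ to the root. It has a \emph{factor} at each inner node on its way. At a product, this is the polynomial of the other operand. It is $-1$ if the path comes from a subtrahend, and $1$ in the remaining cases. Let $P_\gamma$ be the product of these factors. The rules of differentiation and (\ref{eq:L}) give
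\[
e'=\sum_\gamma P_\gamma,\qquad L_E=\sum_\gamma|P_\gamma|\geq|e'|.
\]
Finally, $E_m(X)$ is the result obtained if all constants and intermediate intervals are rounded outward to binary floating point numbers of mantissa length $m$ and unrestricted exponent. The following estimates are of a standard kind.

\begin{proposition}
\label{prop:length}
Let $E$ be a formula and $U$ an interval. There is a constant $C$ such that for all $y\in X\In U$ and $m\geq1$:
\begin{itemize}
\item[(a)] $|d(E(X))-L_E(y)d(X)|\leq Cd(X)^2$,
\item[(b)] $d(E(X))\geq|P_\gamma(y)|\,d(X)$ for every path $\gamma$,
\item[(c)] $E(X)\In E_m(X)$ and $d(E_m(X))\leq d(E(X))+C2^{-m}$.
\end{itemize}
\end{proposition}
\begin{proof}
Lengths add under sums and differences. For intervals $I\ni\alpha$ and $J\ni\beta$, expanding $(\alpha+s)(\beta+t)$ shows that $d(IJ)$ differs from $|\beta|d(I)+|\alpha|d(J)$ by at most $2d(I)d(J)$. Also $d(IJ)\geq|\beta|d(I)$. Induction on the formula gives (a) and (b). For (c), note that all intermediate intervals lie in a fixed bounded set. There, each rounding moves an endpoint by $O(2^{-m})$, and the interval operations are Lipschitz continuous in the endpoints.
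\end{proof}

Exactness is preserved by adding a constant and by multiplying with a constant. Two further rules are needed.

\begin{proposition}
\label{prop:rules}
Let $A_1,\dots,A_r$ be exact on $X$. If the $a_i$ are all nondecreasing or all nonincreasing on $X$, their sum is exact on $X$. If no $a_i$ changes sign on $X$ and the $|a_i|$ are all nondecreasing or all nonincreasing on $X$, their product is exact on $X$.
\end{proposition}
\begin{proof}
In the second case, changing signs reduces the claim to $a_i\geq0$. In both cases, the lower endpoint of the result is then computed from the minima of the $a_i$. These are attained at one and the same endpoint of $X$. The same holds for the maxima.
\end{proof}

\begin{definition}
For a polynomial $q\neq0$, let $\cC_q$ be the set of polynomials $g$ with $qg'\geq0$ on $D$ which have a formula that is exact on every $X\In D$ without a zero of $q$ in its interior. Furthermore, let $\cV_q$ be the space of polynomials $g$ such that $q$ divides $g'$, and let $\cP_q$ be the set of $g\in\cV_q$ with $g'/q>0$ on $D$.
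\end{definition}

By Proposition \ref{prop:rules}, $\cC_q$ is a convex cone containing all constants, and $\cC_{-q}=-\cC_q$. The aim is to prove $\cP_q\In\cC_q$ by induction on the number of distinct zeros of $q$.

\subsection{The Start of the Induction}

Set $\cM:=\cC_1$. The case $q=1$ is handled by deriving a norm from the cone $\cM$ and passing to a Banach algebra. This method is familiar from the theory of preordered rings \cite{kr64}. The two products used below are the series and the parallel connection of \cite{ms56}.

\begin{proposition}
\label{prop:norm}
Let $D=[u,1]$ with $0<u<1$, and set
\[
\nu(g):=\inf\{t\geq0: tx+g\in\cM\text{ and }tx-g\in\cM\}.
\]
If $g,h$ are both in $\cM$ or both in $-\cM$, and $0\leq g\leq\alpha$, $0\leq h\leq\beta$ on $D$, then
\begin{equation}
\label{eq:leibniz}
\nu(gh)\leq\alpha\nu(h)+\beta\nu(g).
\end{equation}
Furthermore, $\|g\|:=|g(u)|+8\nu(g)$ is a submultiplicative norm on $\IR[x]$.
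\end{proposition}
\begin{proof}
Since $\cM$ is a convex cone containing $x$ and the constants, $\nu$ is a seminorm, possibly with infinite values, and $tx\pm g\in\cM$ for all $t>\nu(g)$. It vanishes on constants, and $\nu(x)\leq1$. Also $|g'|\leq\nu(g)$ on $D$.

Let $\theta=\pm1$ be such that $\theta g,\theta h\in\cM$. By Proposition \ref{prop:rules}, $\theta gh$ and $-\theta(\alpha-g)(\beta-h)$ are in $\cM$. For $s>\nu(g)$ and $t>\nu(h)$, it follows that $\cM$ contains both $(\alpha t+\beta s)x+\theta gh$ and
\[
(\alpha t+\beta s)x-\theta gh=\alpha(tx-\theta h)+\beta(sx-\theta g)+\theta(\alpha h+\beta g-gh).
\]
This proves (\ref{eq:leibniz}). In particular $\nu(x^n)\leq n$, so $\nu$ is finite and $\|\cdot\|$ is a norm.

Now let $g$ be any polynomial with $g(u)=0$, and let $s>\nu(g)$. Then $g=g_+-g_-$ with $g_\pm:=\frac12(s(x-u)\pm g)\in\cM$, where $0\leq g_\pm\leq s$ and $\nu(g_\pm)\leq s$. If also $h(u)=0$, four applications of (\ref{eq:leibniz}) give $\nu(gh)\leq8\nu(g)\nu(h)$. Splitting off the values at $u$ yields $\|gh\|\leq\|g\|\|h\|$ for arbitrary $g,h$.
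\end{proof}

\begin{proposition}
\label{prop:start}
For every $D$, the inclusion $\cP_1\In\cC_1$ holds.
\end{proposition}
\begin{proof}
Let $f'>0$ on $D$. Affine substitutions are evaluated exactly, so assume $D=[u,1]$ with $0<u<1$ and $f'>0$ on $[0,1]$. Choose $\varepsilon>0$ such that $F:=f-\varepsilon x=\sum_{k=0}^Ka_kx^k$ still has $F'>0$ on $[0,1]$. It suffices to find $g\in\cM$ with $\nu(F-g)<\varepsilon$, since then $f=g+(\varepsilon x+F-g)\in\cM$.

Let $\mathcal B$ be the complexified completion of $(\IR[x],\|\cdot\|)$, a commutative unital Banach algebra. Set $y_n:=1-x^n\in-\cM$. By (\ref{eq:leibniz}), $\nu(y_n^j)\leq nj(1-u^n)^{j-1}$, so $y_n$ has spectral radius less than $1$. If $\chi$ is a character of $\mathcal B$ and $z:=\chi(x)$, then $|1-z^n|<1$ for all $n\geq1$. Thus all powers of $z$ have positive real part, which forces $z>0$.

Fix $n$. For $\alpha\geq0$, the binomial series for $(1-y_n)^\alpha$,
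\[
S_\alpha:=1-\sum_{j\geq1}b_j(\alpha)y_n^j,\qquad b_j(\alpha):=\frac\alpha j\prod_{i=1}^{j-1}\Bigl(1-\frac\alpha i\Bigr),
\]
converges absolutely in $\mathcal B$. It satisfies $S_\alpha S_\beta=S_{\alpha+\beta}$ and $S_1=x^n$. For $S:=S_{1/n}$ and every character, $\chi(S)=(z^n)^{1/n}=z$. Hence $H:=\sum_{i=0}^{n-1}x^iS^{n-1-i}$ has $\chi(H)=nz^{n-1}\neq0$ and is invertible. From $(x-S)H=x^n-S^n=0$ follows $S=x$. So $x^k=S_{k/n}$, and in $\mathcal B$
\begin{equation}
\label{eq:series}
F=F(1)-\sum_{j\geq1}w_jy_n^j,\qquad w_j:=\sum_{k=1}^Ka_kb_j(k/n).
\end{equation}
Set $t_j:=\prod_{i<j}(1-\frac1{ni})\in(0,1]$. For $n\geq2K$ and $k\leq K$, the numbers $\ln(1-\frac k{ni})$ and $k\ln(1-\frac1{ni})$ differ by $O(n^{-2}i^{-2})$. Therefore, uniformly in $j$,
\[
njw_j=\sum_{k=1}^Kka_kt_j^k\bigl(1+O(n^{-2})\bigr)=t_j\bigl(F'(t_j)+O(n^{-2})\bigr).
\]
For large $n$, all $w_j$ are thus positive. Since $-y_n^j\in\cM$, the partial sums of (\ref{eq:series}) lie in $\cM$, and a sufficiently long one serves as $g$.
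\end{proof}

\subsection{Adding Critical Points}

Now let $q=\prod_{j=1}^s(x-c_j)^{r_j}$ with $s\geq1$, $r_j\geq1$ and $c_1<\dots<c_s$ in $D$. For each $j$ write
\[
q=\varepsilon_j(x-c_j)^{r_j}q_j,\qquad\varepsilon_j=\pm1,\quad q_j(c_j)>0.
\]
In the next three propositions, the induction hypothesis $\cP_{q_j}\In\cC_{q_j}$ is assumed for all $j$.

\begin{definition}
A function $k\in C^\infty(D)$ is \emph{$j$-admissible} if $k=(x-c_j)\tilde k$ and $k'=q_j\kappa$, where $\tilde k$ and $\kappa$ are smooth and strictly positive on $D$.
\end{definition}

So $k$ has all the required critical points except $c_j$, and $c_j$ is its only zero. The missing critical point is created by a product.

\begin{proposition}
\label{prop:product}
If $k_0,\dots,k_{r_j}$ are $j$-admissible polynomials, then $\varepsilon_jk_0\cdots k_{r_j}\in\cP_q\cap\cC_q$.
\end{proposition}
\begin{proof}
Each term of the derivative of $k_0\cdots k_{r_j}$ is $(x-c_j)^{r_j}q_j$ times a polynomial which is positive on $D$. This gives membership in $\cP_q$. By the induction hypothesis, $k_i\in\cC_{q_j}$. The corresponding formulas are exact on every $X\In D$ without a zero of $q$ in its interior. On such an $X$, no $k_i$ changes sign, and all $|k_i|$ are monotone in the direction given by the sign of $(x-c_j)q_j$. So Proposition \ref{prop:rules} applies.
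\end{proof}

\begin{proposition}
\label{prop:dense}
For every $\ell\geq0$, the set $\cP_q\cap\cC_q$ is dense in $\cP_q$ with respect to the norm $\|g\|_\ell:=|g(c_1)|+\|g'/q\|_{C^\ell}$ on $\cV_q$.
\end{proposition}
\begin{proof}
Let $f\in\cP_q$ and $\rho:=f'/q$. Choose a smooth nonnegative partition of unity $\psi_1,\dots,\psi_s$ on $D$ such that $\psi_j$ vanishes outside $(c_{j-1},c_{j+1})$, where $c_0:=-\infty$ and $c_{s+1}:=\infty$. Then $\psi_j(c_j)=1$ and $q_j\psi_j\geq0$. For $0\leq\delta<1$, set $\rho_j:=((1-\delta)\psi_j+\delta/s)\rho$, so that $\sum_j\rho_j=\rho$. Now
\[
\int_{c_j}^xq\rho_j=\varepsilon_j(x-c_j)^{r_j+1}v_j(x),\qquad
v_j(x):=\int_0^1t^{r_j}(q_j\rho_j)(c_j+t(x-c_j))\,dt.
\]
For $\delta=0$, the last integrand is nonnegative, and it is positive for small $t>0$. Hence $v_j>0$ on $D$. Fix $\delta>0$ so small that this remains true for all $j$. Then also $\rho_j>0$ on $D$.

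Set $\tilde k_j:=v_j^{1/(r_j+1)}$ and $k_j:=(x-c_j)\tilde k_j$. This gives
\begin{equation}
\label{eq:smooth}
f=\mathrm{const}+\sum_{j=1}^s\varepsilon_jk_j^{r_j+1}.
\end{equation}
Differentiating $\varepsilon_jk_j^{r_j+1}=\int_{c_j}^xq\rho_j$ shows that $k_j'=q_j\kappa_j$, where $\kappa_j$ is defined by
\begin{equation}
\label{eq:rho}
\rho_j=(r_j+1)\tilde k_j^{r_j}\kappa_j.
\end{equation}
So $k_j$ is $j$-admissible.

Approximate $\kappa_j$ in $C^\ell$ by polynomials $\kappa$, and set $k:=\int_{c_j}^xq_j\kappa$. The polynomials
\[
\tilde k=k/(x-c_j)=\int_0^1(q_j\kappa)(c_j+t(x-c_j))\,dt
\]
tend to $\tilde k_j$ in $C^\ell$. Hence $k$ is eventually $j$-admissible. Insert such polynomials for all $k_j$ in (\ref{eq:smooth}) and adjust the constant to keep the value at $c_1$. The result lies in $\cP_q\cap\cC_q$ by Proposition \ref{prop:product}, and it tends to $f$ by (\ref{eq:rho}).
\end{proof}

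The error of this approximation is a polynomial of uncontrolled degree. It is absorbed by the next proposition, whose bound does not depend on the degree.

\begin{proposition}
\label{prop:absorb}
There are $h\in\cV_q$, $\delta_0>0$ and a monic polynomial $Z$ with all its zeros in $D$ such that $h+Zv\in\cC_q$ for every polynomial $v$ with $\|v\|_{C^1}\leq\delta_0$.
\end{proposition}
\begin{proof}
Set $r:=r_1$ and $Q:=\prod_j(x-c_j)^{r_j+1}$. Fix a $1$-admissible polynomial $k$, which exists by the preceding proof. The quotients $Q/(x-c_1)$, $Q/q_1$ and $Q'/q_1$ are polynomials. So there is $\delta>0$ such that $k+Qv$ is $1$-admissible whenever $\|v\|_{C^1}\leq\delta$.

Let $(\theta_0,\dots,\theta_r)$ range over the $2^r$ sign vectors with $\theta_0\cdots\theta_r=1$. The product of a nonempty proper subset of the $\theta_i$ has average zero. Hence
\[
2^{-r}\sum_\theta(k+\theta_0Qv)\prod_{i=1}^r(k+\theta_i\delta Q)=k^{r+1}+\delta^rQ^{r+1}v.
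\]
For $\|v\|_{C^1}\leq\delta$, the left side times $\varepsilon_1$ lies in $\cC_q$ by Proposition \ref{prop:product}. The claim follows with $h:=\varepsilon_1k^{r+1}$, $Z:=Q^{r+1}$ and $\delta_0:=\delta^{r+1}$.
\end{proof}

It remains to make the error divisible by $Z$. The argument for this is the one behind Yamabe's theorem on simultaneous approximation and interpolation \cite{ya50}.

\begin{theorem}
\label{thm:exact}
For every real polynomial $f$ and every compact interval $D$, there is a formula for $f$ which is exact on each interval $X\In D$ without a critical point of $f$ in its interior.
\end{theorem}
\begin{proof}
Assume that $f$ is not constant. Let $q$ be the monic polynomial formed by the zeros of $f'$ in $D$ with their multiplicities. Then $f$ or $-f$ lies in $\cP_q$. So it suffices to prove $\cP_q\In\cC_q$ for all monic $q$ with all zeros in $D$, which also gives the inclusion for $-q$. This is done by induction on the number $s$ of distinct zeros. The case $s=0$ is Proposition \ref{prop:start}.

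Let $s\geq1$ and $f\in\cP_q$. Take $h$, $Z$, $\delta_0$ from Proposition \ref{prop:absorb}, and equip $\cV_q$ with the norm $\|\cdot\|_\ell$ for $\ell:=\deg Z$. Up to a constant, this norm dominates $\|\cdot\|_{C^{\ell+1}}$. The set $\cP_q$ is open. Choose $\eta>0$ with $F:=f-\eta h\in\cP_q$, and let $W\In\cP_q$ be an open ball around $F$.

Let $R(g)$ be the remainder of $g$ modulo $Z$. It is a linear function of derivatives of order less than $\ell$ at points of $D$. So $R:\cV_q\to R(\cV_q)$ is continuous. It is also open, being a linear surjection onto a finite-dimensional space. By Proposition \ref{prop:dense}, the convex set $R(W\cap\cC_q)$ is dense in the open set $R(W)$. In finite dimension, a convex set has the same interior as its closure. Hence $R(W\cap\cC_q)=R(W)$, and there are $g\in W\cap\cC_q$ and a polynomial $v$ with $F-g=Zv$.

If a polynomial $p$ vanishes at $c\in D$, then $p(x)/(x-c)=\int_0^1p'(c+t(x-c))\,dt$, and so $\|p/(x-c)\|_{C^i}\leq\|p\|_{C^{i+1}}$. Applying this $\ell$ times gives $\|v\|_{C^1}\leq\|F-g\|_{C^{\ell+1}}$. If $W$ is small enough, this is at most $\eta\delta_0$. Then
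\[
f=g+\eta\,(h+Zv/\eta)\in\cC_q.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:quadratic}
A formula $E$ as in Theorem \ref{thm:exact} satisfies $L_E=|f'|$ on $D$. There is a constant $C$ such that $d(E(X))-d(f(X))\leq Cd(X)^2$ for all $X\In D$.
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop:length}(a) to intervals shrinking to a noncritical point, and use continuity. (A constant $f$ is represented by a single leaf.) The second claim follows from the same estimate and $d(f(X))\geq|f'(y)|d(X)-O(d(X)^2)$ for $y\in X$.
\end{proof}

\subsection{Computational Complexity}

Let now $f(D)\In D$, let $E$ be any formula for $f$, and let $x_n:=f^n(x)$ for some $x\in D$. The algorithm under consideration is plain interval iteration. It rounds $[x-2^{-m},x+2^{-m}]$ outward to an interval $X_0$ and computes $X_{n+1}:=E_m(X_n)$. Thus $x_n\in X_n$. As in \cite{sp10a}, an initial error of order $2^{-m}$ is charged even if $x$ is representable.

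\begin{definition}
Let $m_{min}(x,N,p)$ be the least $m$ such that $d(X_n)\leq10^{-p}$ for $n=0,\dots,N$. Following \cite{sp10b}, the \emph{loss of significance rate} of $E$ is
\[
\sigma_E(x):=\lim_{p\to\infty}\limsup_{N\to\infty}\frac{m_{min}(x,N,p)}N.
\]
Furthermore, whenever the limits exist, set
\[
\lambda_E(x):=\lim_{N\to\infty}\frac1N\sum_{n<N}\ln L_E(x_n),\qquad
\lambda(x):=\lim_{N\to\infty}\frac1N\sum_{n<N}\ln|f'(x_n)|.
\]
The second limit is the \emph{Lyapunov exponent}.
\end{definition}

The limit in $p$ exists by monotonicity. In \cite{sp10a}, the relative error is tested and $0\notin D$ is assumed. In that case, the two tests differ by a bounded shift of $p$ and give the same $\sigma_E$.

\begin{theorem}
\label{thm:rate}
Let $f:D\to D$ be a polynomial, $E$ a formula for $f$ and $x\in D$.
\begin{itemize}
\item[(a)] If $\lambda_E(x)$ exists and is finite, then $\sigma_E(x)=\max(0,\lambda_E(x))/\ln(2)$.
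\item[(b)] If $\lambda(x)$ exists and is finite, then $\sigma_E(x)\geq\max(0,\lambda(x))/\ln(2)$. Equality holds if $E$ is as in Theorem \ref{thm:exact}.
\end{itemize}
\end{theorem}
\begin{proof}
Write $d_n:=d(X_n)$, $L_n:=L_E(x_n)$ and $s_N:=\sum_{n<N}\ln L_n$. Let $U$ be $D$ enlarged by $1$ on both sides, so that $d_n\leq1$ implies $X_n\In U$. Take $C$ from Proposition \ref{prop:length}, so large that also $d_0\leq C2^{-m}$.

First a lower bound is shown. Assume $\liminf_Ns_N/N\geq\beta>0$. Let $\delta:=10^{-p}<1$ satisfy $C\sqrt\delta<1$, and let $m$ be such that $d_0,\dots,d_N\leq\delta$. If $L_n\geq\sqrt\delta$, Proposition \ref{prop:length}(a) gives $d_{n+1}\geq(1-C\sqrt\delta)L_nd_n$. Let $J$ be the number of the remaining indices $n<N$. For these, part (b) of that proposition gives $d_{n+1}\geq L_nd_n/k$, where $k$ is the number of paths of $E$. Consequently
\[
1\geq d_N\geq2^{-m}e^{s_N}(1-C\sqrt\delta)^Nk^{-J}.
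\]
Let $\Lambda\geq1$ bound $L_E$ on $D$. For large $N$, the inequality $0\leq s_N\leq N\ln\Lambda+J\ln\sqrt\delta$ bounds $J$, and so
\[
\frac{m\ln(2)}N\geq\frac{s_N}N+\ln(1-C\sqrt\delta)-\frac{2\ln(k)\ln(\Lambda)}{\ln(1/\delta)}.
\]
Letting $N\to\infty$ and then $p\to\infty$ gives $\sigma_E(x)\geq\beta/\ln(2)$. Since $\sigma_E\geq0$ and $L_E\geq|f'|$, this proves the lower bounds in (a) and (b).

For the upper bound in (a), set $\beta:=\max(0,\lambda_E(x))$ and $\omega_N:=\max_{n\leq N}|s_n-n\lambda_E(x)|=o(N)$. For $j\leq n<N$,
\[
L_n\geq e^{\lambda_E(x)-2\omega_N},\qquad L_j\cdots L_n\leq e^{\beta N+2\omega_N}.
\]
Fix $\varepsilon>0$, let $N$ be large and set $m:=\lceil(\beta+2\varepsilon)N/\ln(2)\rceil$. The claim is that $d_n\leq e^{-\varepsilon N}$ for all $n\leq N$. If this holds for all $i<n$, then for these $i$
\[
d_{i+1}\leq(L_i+Ce^{-\varepsilon N})d_i+C2^{-m}\leq(1+1/N)L_id_i+C2^{-m}.
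\]
Iteration gives $d_n\leq C(N+1)2^{-m}e^{1+\beta N+2\omega_N}\leq e^{-\varepsilon N}$, which proves the claim. Hence $\sigma_E(x)\leq(\beta+2\varepsilon)/\ln(2)$ for every $\varepsilon>0$. Finally, the equality in (b) follows from (a) and Corollary \ref{cor:quadratic}.
\end{proof}

\section{Limits of Exactness}
\label{sec:limits}

\subsection{Intervals around a Critical Point}

The product $X\cdot X$ overestimates the square if $0$ is an interior point of $X$. Interval libraries avoid this by a separate operation. So one may hope that such operations remove the exception in Theorem \ref{thm:exact}. An \emph{extended formula} may contain unary nodes $A^k$, $k\geq2$, which are evaluated as $\{t^k:t\in A(X)\}$. The factor of a path at such a node is $ka^{k-1}$, so that $e'=\sum_\gamma P_\gamma$ still holds.

The polynomial form of L\"uroth's theorem is needed \cite[Chapter 1]{sc00}: a field between $\IR$ and $\IR(x)$ which contains a nonconstant polynomial equals $\IR(v)$ for some polynomial $v$, and the polynomials in this field are the elements of $\IR[v]$.

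\begin{theorem}
\label{thm:square}
Let $f$ be a polynomial with $f'(c)=0$ and $f''(c)\neq0$. Then $f$ has an extended formula which is exact on all intervals in some neighborhood of $c$ if and only if $f=\varphi(w^2)$ for real polynomials $\varphi,w$ with $w(c)=0$.
\end{theorem}
\begin{proof}
Let $f=\varphi(w^2)$ with $w(c)=0$. Then $2\varphi'(0)w'(c)^2=f''(c)\neq0$. By Theorem \ref{thm:exact}, $w$ and $\varphi$ have formulas which are exact on all intervals near $c$ and near $0$, respectively. Composing them with a squaring node gives the desired formula.

Conversely, let $E$ be such a formula and assume $c=0$. Near $0$ there is an analytic involution $\tau$ with $f\circ\tau=f$, $\tau(0)=0$ and $\tau'(0)=-1$. Set $X_t:=[\tau(t),t]$. In what follows, $t>0$ is sufficiently small. For every subformula $G$, the interval $G(X_t)$ shrinks to $g(0)$ as $t\to0$.

If $G$ has a path whose polynomial does not vanish at $0$, then $d(G(X_t))$ is at least a positive constant times $t$. This follows as in Proposition \ref{prop:length}(b), with the mean value theorem at power nodes. Since $d(E(X_t))=d(f(X_t))=O(t^2)$, all path polynomials of $E$ vanish at $0$. Their sum $f'$ has a simple zero, so some $P_\gamma$ has a simple zero. Hence there is exactly one node $G$ on $\gamma$ at which the factor vanishes at $0$, and that zero is simple.

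Call a subformula $A$ \emph{balanced} if it is exact on $X_t$ and $a(t)=a(\tau(t))$ is an endpoint of $A(X_t)$. The root is balanced. Consider a balanced node on $\gamma$ above $G$, and let $A$ be its operand on $\gamma$. The factor at this node does not vanish at $0$. So, on the operand intervals, the operation is strictly monotone in the value of $A$, in a fixed direction. A point of $X_t$ at which the node attains an endpoint of its interval must therefore give the corresponding endpoint of $A(X_t)$. Thus both endpoints of $A(X_t)$ are attained, and $t$ and $\tau(t)$ give the same one. So $A$ is balanced, and by descent $G$ is balanced.

Suppose $G=A\cdot B$ with $\gamma$ passing through $A$. Then $b$ has a simple zero at $0$, so $B$ has a path whose polynomial does not vanish at $0$. The continuation of this path to the root does vanish there, which forces $a(0)=0$. The part of $\gamma$ in $A$ shows that $A(X_t)$ contains a number of modulus at least of order $t$. Furthermore, $B(X_t)$ contains $b(t)$ and $b(\tau(t))$, which are of order $t$ and have opposite signs. So $G(X_t)\supseteq[-\varepsilon t^2,\varepsilon t^2]$ for some fixed $\varepsilon>0$. But $g=a'(0)b'(0)x^2+O(x^3)$ cannot attain both endpoints on $X_t$. This contradicts exactness.

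Hence $G=A^k$. As $ka^{k-1}$ has a simple zero, $k=2$ and $a$ has a simple zero at $0$. Since $G$ is balanced, $a(\tau(t))^2=a(t)^2$, and so $a\circ\tau=-a$ near $0$. All elements of the field $K:=\IR(f,a^2)$ are invariant under $\tau$. Thus $K(a)$ has degree two over $K$. Write $K=\IR(v)$ and $K(a)=\IR(w)$ with polynomials $v,w$. Then $v$ is a quadratic polynomial in $w$, and after affine changes $v=w^2$. So $f=\varphi(w^2)$. Since $a\in\IR[w]$, it follows that $w'(0)\neq0$. Invariance under $\tau$ gives $v'(0)=0$, and therefore $w(0)=0$.
\end{proof}

\begin{corollary}
A polynomial of odd degree has no extended formula which is exact on all intervals near a nondegenerate critical point.
\end{corollary}

In particular, the exception of $\pm\frac12$ in Section \ref{sec:example} cannot be removed by any rewriting of $T$.

\subsection{Rational Constants}

The next map is $T$ in a rescaled coordinate. By Theorem \ref{thm:rate}, it has a formula with rate $\ld(3)$ almost everywhere. Although its coefficients are integers, such a formula cannot be written with floating point constants.

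\begin{proposition}
Let $f(x)=2x^3-3x$ on $D=[-\sqrt2,\sqrt2]$. For every formula $E$ for $f$ with rational constants, $\sigma_E$ is almost everywhere equal to a constant larger than $\ld(3)$.
\end{proposition}
\begin{proof}
The measure $\rho(dx)=dx/(\pi\sqrt{2-x^2})$ is invariant and ergodic, and $\int\ld|f'|\,d\rho=\ld(3)$. By Birkhoff's theorem and Theorem \ref{thm:rate}(a), $\sigma_E=\int\ld(L_E)\,d\rho$ almost everywhere. Since $L_E\geq|f'|$ and both are continuous, it remains to exclude $L_E=|f'|$ on $D$.

Set $c:=1/\sqrt2$. Call a subformula $G$ a \emph{zigzag} if $L_G=|g'|$ on $D$, $g$ is strictly monotone on $[-c,c]$, and $g'$ changes sign at $c$ and at $-c$. If $L_E=|f'|$, then $E$ is a zigzag, whereas no leaf is. So it suffices to show that every zigzag has a zigzag operand.

Let $G=A\pm B$. By (\ref{eq:L}), $L_G=|g'|$ implies $L_A=|a'|$ and $L_B=|b'|$, and neither $a'$ nor $\pm b'$ is ever opposite in sign to $g'$ on $D$. Thus any nonconstant operand is a zigzag.

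Let $G=A\cdot B$. Again $L_A=|a'|$ and $L_B=|b'|$, and neither $a'b$ nor $ab'$ is ever opposite in sign to $g'$. As $g$ has rational coefficients, a zero at one of the points $\pm c$ would give a zero at both, contrary to monotonicity. So in a neighborhood of $[-c,c]$, $g$ has either no zero or a single zero with a change of sign. The operands can therefore be named such that $a$ is not constant and $b$ does not change sign in this neighborhood. Then $A$ is a zigzag.
\end{proof}

\subsection{Two Variables}

Formulas in two variables are evaluated on boxes in the same way. Their paths are divided into $x$-paths and $y$-paths according to the leaf.

\begin{proposition}
No formula for $f=x^2+xy+y^2$ is exact on all boxes in $[-1,1]^2$ on which neither partial derivative of $f$ has a zero.
\end{proposition}
\begin{proof}
Suppose there is one. Apply Proposition \ref{prop:length}(a) to boxes with one side of length zero. By continuity, the sum of the $|P_\gamma|$ over the $x$-paths equals $|f_x|$ on the square, and likewise for $y$. So no path polynomial is ever opposite in sign to its partial derivative there, and all $x$-path polynomials are divisible by $l:=f_x=2x+y$.

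Their sum is $l$, so some $x$-path $\gamma$ contains the prime factor $l$ exactly once. Let it occur at the node $A\cdot B$, with $\gamma$ passing through $A$. Then $l$ divides $b$ exactly once and divides neither $b_x$ nor $b_y$. So $B$ has an $x$-path and a $y$-path whose polynomials are not divisible by $l$. Continued to the root, both contain $l$ to the same power as $a$ does. The $x$-path shows that $l$ divides $a$. The $y$-path does not change sign across the line $l=0$, since $f_y$ does not. Hence $l^2$ divides $a$, and $a_x$ vanishes on that line.

The $x$-path polynomials of $A$ never have opposite signs on the square, because continuing them to the root multiplies them all by the same nonzero polynomial. Their sum is $a_x$, so each of them vanishes on the line. This includes the part of $\gamma$ in $A$. Thus $l^2$ divides $P_\gamma$, a contradiction.
\end{proof}

\section{Conclusions}

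Two things have been shown. First, for polynomials in one variable, the dependency problem can be confined to the intervals around the critical points by choosing the formula once. For orbits with a finite Lyapunov exponent, plain interval iteration then needs only the precision per step which this exponent prescribes. No derivative has to be evaluated during the iteration.

Second, the remaining obstructions are algebraic. Exactness around a nondegenerate critical point depends on a functional decomposition of the map, and conjugate critical points can force irrational constants. The size of the formulas is not controlled by the present proof. It has no influence on the loss of significance rate, but it enters the running time as a constant factor. Whether short formulas like (\ref{eq:cheb}) exist in higher degree is left open.

\end{document}
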